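# Active Reinforcement Learning Is Hard to Approximate Within Almost Linear Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is given an imperfect model of a Markov decision process (MDP) can repair it by testing a few state-action pairs. We ask whether the pairs worth testing can be found efficiently. Under standard complexity assumptions, the worst-case answer is no, even for explicitly given acyclic MDPs whose unknown probabilities are independent and uniformly distributed. Let $N$ be the number of transitions, and fix a small $\delta>0$. Unless NP $\subseteq$ BPP, no polynomial-time agent with $N^{1-\delta}$ adaptive tests attains success probability $0.02$ on all models in which $N^{\delta}$ tests, fixed in advance, attain $0.99$. Under the randomized exponential time hypothesis, for every $c$ there is a *constant* $k$ such that agents running in time $N^c$ fail in the same way on models of horizon $k$ in which $k$ fixed tests suffice. Testing every pair always works, so the exponent is optimal.

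## 1. Introduction

A model written by an expert is rarely accurate enough to plan with, and learning a new one from experience is expensive. Active reinforcement learning, introduced by Epshteyn, Vogel and DeJong (2008), takes a middle course. The agent uses the expert's model to decide which state-action pairs to test, corrects those entries, and plans in the corrected model. Consider a warehouse robot whose model contains thousands of doubtful slip probabilities. If the choice between its best routes depends on only three of them, then three measurements will do, and the model itself should reveal which three.

Epshteyn et al. ranked the pairs by the sensitivity of the optimal policy and found that the ranking works well in experiments. Their theorems concern the computation of the sensitivities. They leave open the question that motivates the approach: when a few tests are enough, can an efficient agent find them, or at least find a moderately larger set that does as well?

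In this work, we show that it cannot in the worst case. We consider tabular acyclic MDPs with $N$ transitions in which the task is to reach a goal. The unknown probabilities are drawn independently from a fixed prior, such as a uniform or Beta distribution. Fix $\delta,\epsilon\in(0,1/3)$, and suppose that some $k$ tests, chosen from the prior alone, lead to success probability $1-\epsilon$. We allow the agent $N^{1-\delta}$ adaptive tests and ask only for success probability $2\epsilon$.

- Unless NP $\subseteq$ BPP, no polynomial-time agent can guarantee this when $k$ and the horizon are at most $N^\delta$.
- Under the randomized exponential time hypothesis, there is a $b>0$ such that, for every sufficiently large constant $k$, no agent running in time $O(N^{k^b})$ can guarantee this at horizon $k$.

There are two trivial strategies. One tests every pair, and the other searches all sets of $k$ pairs in time $N^{k+O(1)}$. Our results say that an agent must use nearly as many tests as the first, or a running time whose exponent grows polynomially with $k$, like the second.

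The lower bound extends to online Bayesian learners. With the horizon larger by a factor $\log^2N$, it also holds for acyclic MDPs with at most two successors per action in which every stochastic action is perturbed uniformly within an arbitrarily small fixed radius. This combines the class for which Epshteyn et al. have their strongest guarantee with the type of perturbation used in their experiments. All proofs are self-contained apart from standard tail bounds.

## 2. Related Work

Selecting experiments by their value of information is an old idea in reinforcement learning (Dearden et al., 1999). It remains in use for choosing transition queries (Mehta et al., 2022), and Parikh et al. (2026) study experiments guided by a misspecified simulator. Without a prior, sampling all pairs equally is minimax optimal (Azar et al., 2013), and the best allocation for a given instance solves a non-convex program (Al Marjani & Proutiere, 2021). Those benchmarks require correctness in every MDP. Ours is the best use of a given prior.

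The closest work concerns a single choice among independent arms. Spending a test budget optimally is NP-hard there (Madani et al., 2004), but there are constant-factor approximations (Guha & Munagala, 2007) and, for a version with exact probes, an approximation scheme (Fu et al., 2018). Our theorems rule out such guarantees for MDPs, even with a far larger budget. Krause and Guestrin (2009) prove hardness of observation selection in graphical models, where variables are correlated. Computational-statistical gaps are also known for reinforcement learning with function approximation (Kane et al., 2022; Golowich et al., 2024), where the state space is exponentially large. Here the parameters are independent, the whole table is part of the input, and both inference and planning are easy.

Our reduction is related to the problem of finding a small satisfying assignment of a monotone circuit (Dinur & Safra, 2004). Umans (1999) used dispersers to prove polynomial inapproximability for that problem. Marx (2013) ruled out parameterized approximation with any ratio depending only on the optimum, by hashing a small assignment injectively. We use both ideas, together with the standard device of composing an instance with itself. An MDP needs more than these results state. It can imitate an AND gate only by a random choice, which may miss a violation. We need the probability of detecting a violation to be independent of $N$, even against $N^{1-\delta}$ tests.

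The other ingredients also have precedents. Our labels form hash trees (Merkle, 1987). Expanders were built recursively from random tables by Christiani et al. (2015). Random fingerprints are standard (Karp & Rabin, 1987), and passing a false claim down a recursion follows the pattern of the sum-check protocol (Lund et al., 1992).

## 3. Preliminaries

An *instance* is a finite acyclic MDP with a start state and two terminal states, *goal* and *fail*. The *utility* of a policy is its probability of reaching the goal. Let $Next(s,a)$ be the set of possible successors of a pair. The *size* of the instance is $N=\sum_{s,a}|Next(s,a)|$, and its *horizon* is the length of its longest path.

Each pair is *known* or *uncertain*. A known pair has given rational transition probabilities. An uncertain pair $e$, also called a *coin*, has two successors, *heads* and *tails*, and leads to heads with probability $\theta_e$. The $\theta_e$ are independent draws from a fixed prior $\mu$ on $[0,1]$. The expert's model sets each of them to the mean $\bar\theta$ of $\mu$.

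Let $\theta^*$ be the largest point in the support of $\mu$. We call $\mu$ *admissible* if:

1. $\theta^*$ is rational and $\theta^*>\bar\theta$.
2. For some integer $a\ge1$, we have $\mu([\theta^*-x,\theta^*])\ge x^a$ whenever $0<x\le1/2$.
3. The first $d$ binary digits of a draw can be generated in time polynomial in $d$, within total variation distance $2^{-d}$.

Uniform distributions on nondegenerate rational intervals and Beta distributions with integer parameters are admissible. Throughout, we fix an admissible $\mu$ and rational numbers $\delta,\epsilon\in(0,1/3)$. Constants may depend on these unless called absolute.

A *test* of $e$ reveals $\theta_e$. An *agent* makes tests, possibly adaptively and at random, and then outputs a policy, which may depend on history. Its *value* is the expected utility of that policy in the true MDP. An agent with limited running time reads its answers digit by digit. One test is enough to simulate any number of samples from a pair, so lower bounds for tests also apply to sampling.

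The *corrected model* uses the true $\theta_e$ for tested coins and $\bar\theta$ for the others.

**Lemma 3.1.** *Conditional on the agent's random seed and test results, the expected utility of any policy equals its utility in the corrected model.*

*Proof.* Whether the agent tests exactly a given set of coins is determined by its seed and the parameters in that set. The untested parameters therefore remain independent with law $\mu$. A trajectory uses each coin at most once, so its probability is affine in each parameter separately. Take expectations and sum over the trajectories that reach the goal. □

Thus solving the corrected model is the best final step, and the only difficulty is the choice of tests. We call an instance *$k$-simple* if its horizon is at most $k$ and both of the following hold:

- Testing some fixed set of at most $k$ pairs and solving the corrected model has value at least $1-\epsilon$.
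- Some learner attains value at least $1-\epsilon$ without tests, after observing at most $k$ episodes of one fixed policy from the start state.

The *randomized exponential time hypothesis* (rETH) states that, for some $\lambda>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\lambda n})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

## 4. The Door Game

In this section we describe the combinatorial part of the reduction. Its soundness is proved in Section 5, and the uncertain pairs are added in Section 6.

Consider a state with many actions, each of which is a coin. An agent that has tested them can obtain heads with probability close to $\theta^*$. An agent that has not obtains $\bar\theta$. Such a state acts like a door that must be unlocked before the episode begins.

A *door game* is a finite acyclic graph with a start state. At a *choice state*, a player picks the successor. At a *chance state*, the successor is drawn uniformly from a list whose length is a power of two. The terminal states are the *doors* and one state called *reject*. A player who has no legal move is sent to reject. The size of the game is its number of arcs, and its depth is the length of its longest path.

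- The game is *$k$-easy* if some stationary strategy always ends at a door, and reaches each door with probability either zero or at least $1/k$. Such a strategy uses at most $k$ doors.
- The game is *$(L,\rho)$-hard* if, for every set $K$ of at most $L$ doors, every strategy ends outside $K$ with probability at least $\rho$.

We will turn a formula into a game that is easy if the formula is satisfiable and hard otherwise. One door per literal would not work, since the player could cheat by unlocking twice as many doors. We need $L$ to be arbitrarily large while $k$ and $\rho$ stay fixed.

Let $\varphi$ be a 3-CNF formula on $n$ variables, without repeated clauses. Let $n$, $B$ and $L$ be powers of two with $2\le B\le n$, and put
$$\ell=n/B,\qquad M=n2^\ell,\qquad Z=4B^2,\qquad Q=2^{\ell+8}BL.$$
Assume that $L\ge M$. Divide the variables into $B$ blocks of length $\ell$, and place the blocks at the leaves of a complete binary tree. For a node $v$, let $X_v$ be the set of assignments to the variables below $v$. If $v$ has children $v_0,v_1$, we write $w\in X_v$ as $(w_0,w_1)$.

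**Labels.** Identify $\{0,1\}^\ell$ with a subset of $[Q]=\{1,\dots,Q\}$. For each internal node $v$ and each $z\in[Z]$, the reduction draws an independent uniformly random table $h_{v,z}:[Q]^2\to[Q]$. The tables are part of the game and are known to the player. At a leaf, set $E_{v,z}(w)=w$. At an internal node, set
$$I_{v,z}(w)=\big(E_{v_0,z}(w_0),\,E_{v_1,z}(w_1)\big),\qquad E_{v,z}(w)=h_{v,z}\big(I_{v,z}(w)\big).$$
The doors are the triples $(v,z,y)$, where $v$ is a node, $z\in[Z]$ and $y\in[Q]$.

**Fingerprints.** Let $\mathbb F$ be the field with $2nBL^2$ elements. For $\zeta\in\mathbb F$ and $w\in X_v$, let $F_\zeta(w)$ be the sum of $\zeta^i$ over the indices $i\in[n]$ of the variables that $w$ sets to one. Then $F_\zeta(w)=F_\zeta(w_0)+F_\zeta(w_1)$.

**Claims.** A *claim* at $v$ is a condition on $w\in X_v$. A *split* of a claim is a pair of claims, one at each child. There are three kinds of claim:

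- The empty claim always holds, and splits into two empty claims.
- The claim that a given block has a given value splits into the same claim at the child containing that block and the empty claim at the other child.
- The claim $E_{v,z}(w)=y$ splits into $E_{v_0,z}(w_0)=y_0$ and $E_{v_1,z}(w_1)=y_1$, for any $y_0,y_1$ with $h_{v,z}(y_0,y_1)=y$.

In each case, $w$ satisfies the claim if and only if $w_0$ and $w_1$ satisfy the two parts of some split.

A *position* $(v,f,\chi)$ consists of a node, an element of $\mathbb F$ and a claim at that node. The game opens as follows:

1. Chance draws $\zeta\in\mathbb F$, which is remembered throughout. The player announces $f\in\mathbb F$.
2. Chance draws four blocks independently. The player assigns their variables so as to satisfy every clause whose variables all lie in these blocks.
3. Chance picks one of the four draws. Play moves to $(\mathrm{root},f,\chi)$, where $\chi$ says that this block has the value just announced.

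At a position $(v,f,\chi)$ with $v$ internal:

4. The player announces $f_0,f_1\in\mathbb F$ with $f_0+f_1=f$.
5. With probability $1/2$, the claim is kept. Otherwise chance draws $z\in[Z]$ and the player announces $y\in[Q]$. Then, with equal probabilities, either the game ends at the door $(v,z,y)$ or the claim is replaced by $E_{v,z}(w)=y$.
6. The player chooses a split $(\chi_0,\chi_1)$ of the current claim. Chance draws $i\in\{0,1\}$, and play moves to $(v_i,f_i,\chi_i)$.

At a position $(v,f,\chi)$ with $v$ a leaf:

7. The player names some $w\in X_v$ that satisfies $\chi$ and has $F_\zeta(w)=f$. Chance draws $z\in[Z]$, and the game ends at the door $(v,z,w)$.

Call this game $G$. On reaching a position, it forgets everything except that position and $\zeta$. Each state is therefore described by a bounded number of items, each with $L^{O(1)}$ possible values. Hence $G$ has size at most $L^{c_0}$ for an absolute constant $c_0$, and it can be built in time polynomial in $L$. Its depth is $O(\log B)$. Since $M\ge4$, its number of doors is
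$$D\le 2BZQ=2^{\ell+11}B^4L\le M^{10}L. \tag{1}$$

**Lemma 4.1.** *If $\varphi$ is satisfiable, then $G$ is $16B^4$-easy for every choice of tables.*

*Proof.* Fix a satisfying assignment and make every announcement truthfully about its restrictions $w|_v$. The player always has a legal move and ends at a door $(v,z,E_{v,z}(w|_v))$. From an internal node, play moves to a given child with probability $3/8\ge1/4$. So each node is reached with probability at least $B^{-2}$. From there, play exits with a given $z$ with probability at least $1/(4Z)$. The product is $1/(16B^4)$. □

## 5. Soundness of the Game

The proof has two parts. First, a set of $L$ doors can support fewer than $L$ assignments at each node. Second, because $\zeta$ is drawn after that set is fixed, a fingerprint commits the player to one of these assignments.

Call the tables *good* if, for every internal node $v$ and every $S\subseteq X_v$ with $|S|\le L$,
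$$\sum_{z\in[Z]}\big(|I_{v,z}(S)|-|E_{v,z}(S)|\big)\le B|S|. \tag{2}$$

**Lemma 5.1.** *The tables are good with probability at least $63/64$.*

*Proof.* Fix $v$, the tables strictly below $v$, and a set $S$ of size $s\in[L]$. For each $z$, reveal the values of $h_{v,z}$ on the distinct elements of $I_{v,z}(S)$, one at a time. Call a value a repeat if it has already appeared for the same $z$. The left side of (2) is the number of repeats.

At most $Zs$ values are revealed, and each is a repeat with conditional probability at most $L/Q$. The probability of at least $Bs$ repeats is therefore at most
$$\binom{Zs}{Bs}\Big(\frac LQ\Big)^{Bs}\le\Big(\frac{4eBL}{Q}\Big)^{Bs}\le 2^{-(\ell+4)Bs}=2^{-ns-4Bs}.$$
There are fewer than $B$ internal nodes, each with at most $2^{ns}$ sets of size $s$. The total failure probability is at most $B\sum_{s\ge1}2^{-4Bs}\le 2B\,2^{-4B}\le1/64$. □

Given a set $K$ of doors, call $w\in X_v$ a *candidate* at $v$ if $(v,z,E_{v,z}(w))\in K$ for at least half of the $z\in[Z]$.

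**Lemma 5.2.** *If the tables are good and $|K|\le L$, then every node has fewer than $L$ candidates.*

*Proof.* For a distribution $\nu$ on $X_v$ and a map $\psi$ on $X_v$, define
$$\operatorname{err}(\nu,\psi)=1-\sum_{y\in\psi(X_v)}\ \max_{w:\psi(w)=y}\nu(w).$$
This is the smallest possible probability of error in guessing $w\sim\nu$ from $\psi(w)$. We show by induction that, if $v$ has $m$ leaves below it and $\nu$ has support of size at most $L$, then
$$\sum_z\operatorname{err}(\nu,E_{v,z})\le(m-1)B. \tag{3}$$

At a leaf, $E_{v,z}$ is injective and (3) holds. At an internal node, let $\nu_0,\nu_1$ be the marginals of $\nu$, whose supports also have size at most $L$. Guessing the two halves separately gives
$$\sum_z\operatorname{err}(\nu,I_{v,z})\le\sum_z\big(\operatorname{err}(\nu_0,E_{v_0,z})+\operatorname{err}(\nu_1,E_{v_1,z})\big)\le(m-2)B.$$
List the support of $\nu$ with probabilities $p_1\ge\dots\ge p_\sigma$. Put $p_{\sigma+1}=0$, and let $S_i$ consist of the first $i$ elements. For every map $\psi$,
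$$1-\operatorname{err}(\nu,\psi)=\sum_{i=1}^{\sigma}(p_i-p_{i+1})\,|\psi(S_i)|,$$
because a value of $\psi$ that first occurs at index $j$ contributes $p_j$ to both sides. Applying this identity to $I_{v,z}$ and $E_{v,z}$ and using (2), we obtain
$$\sum_z\big(\operatorname{err}(\nu,E_{v,z})-\operatorname{err}(\nu,I_{v,z})\big)\le B\sum_i(p_i-p_{i+1})\,i=B.$$
This proves (3).

Now suppose that $S$ is a set of $L$ candidates at $v$. Taking $\nu$ uniform on $S$ in (3) gives
$$\sum_z|E_{v,z}(S)|\ge(Z-B^2)L=3ZL/4.$$
The left side counts the distinct doors $(v,z,E_{v,z}(w))$ with $w\in S$. At most $|K|$ of them lie in $K$, and each candidate contributes at most $Z/2$ outside $K$. Hence $|K|\ge ZL/4>L$, a contradiction. □

**Lemma 5.3.** *If $\varphi$ is unsatisfiable and the tables are good, then $G$ is $\big(L,\,1/(16B^7)\big)$-hard.*

*Proof.* Fix $K$ with $|K|\le L$, and say that the player *loses* if the game ends outside $K$.

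By Lemma 5.2, there are at most $BL^2$ unordered pairs of distinct candidates at a common node. The fingerprints of such a pair differ by a nonzero polynomial in $\zeta$ of degree at most $n$. They therefore agree with probability at most $n/|\mathbb F|=1/(2BL^2)$. So, with probability at least $1/2$, the candidates at each node have distinct fingerprints. Condition on such a $\zeta$.

Call a position $(v,f,\chi)$ *false* if no candidate at $v$ both has fingerprint $f$ and satisfies $\chi$. At a false leaf position, any assignment that the player may legally name is not a candidate. The player then loses with probability at least $1/2$.

Consider a false position at an internal node, after $f_0$ and $f_1$ have been announced. We show that, with probability at least $1/16$, the player either loses at this node or moves to a false position at a child. Having no legal split is a loss, so we may assume that a split is supplied whenever one is required.

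Suppose first that some $f_i$ is not the fingerprint of any candidate at $v_i$. With probability $1/4$, the claim is kept and child $i$ is drawn. The new position is then false.

Otherwise, each $f_i$ is the fingerprint of a unique candidate $w_i$, and $w=(w_0,w_1)$ has fingerprint $f$. If the claim entering step 6 is violated by $w$, then in every split some $w_i$ violates $\chi_i$. By uniqueness, the position at that child is false, and it is drawn with probability $1/2$. Since the current position is false, one of two cases applies.

- *$w$ violates $\chi$.* The claim is kept with probability $1/2$, so a false position follows with probability at least $1/4$.
- *$w$ is not a candidate.* With probability at least $1/4$, step 5 draws a $z$ with $(v,z,E_{v,z}(w))\notin K$. If the player announces $y=E_{v,z}(w)$, a loss follows with probability $1/2$. If the player announces any other $y$, then with probability $1/2$ the claim is replaced by one that $w$ violates, so a false position follows with probability at least $1/4$. Either way, the total probability is at least $1/16$.

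The tree has height $\log_2B$. By induction, a player at a false root position loses with probability at least $\frac12\,16^{-\log_2B}=1/(2B^4)$.

It remains to examine the opening. If no root candidate has the fingerprint announced in step 1, the root position is false. Otherwise exactly one candidate $w$ has it, and $w$ violates some clause. With probability at least $B^{-3}$, the blocks drawn in step 2 contain the variables of that clause. The player is then rejected or disagrees with $w$ on one of the drawn blocks. Step 3 selects such a block with probability at least $1/4$, and the root position is then false. In total, the player loses with probability at least
$$\frac12\cdot\frac1{4B^3}\cdot\frac1{2B^4}=\frac1{16B^7}.\qquad\square$$

The game is hard against $L$ doors, but its size may be $L^{c_0}$. Composition closes this gap, because by (1) the number of doors is only $M^{10}L$. Let $G^1=G$, and obtain $G^{t+1}$ from $G$ by replacing each door with a separate copy of $G^t$ and merging the reject states. Then $G^t$ has $D^t$ doors, size at most $L^{c_0}D^t$, and depth $O(t\log B)$.

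**Lemma 5.4.** *If $G$ is $k$-easy, then $G^t$ is $k^t$-easy. If $G$ is $(L,\rho)$-hard, then $G^t$ is $(L^t,\rho^t)$-hard.*

*Proof.* For the first statement, use the easy strategy in every copy. For the second, use induction on $t$, and let $K$ contain at most $L^{t+1}$ doors of $G^{t+1}$. Call a door of the outer game heavy if its copy of $G^t$ contains more than $L^t$ members of $K$. At most $L$ doors are heavy. With probability at least $\rho$, the outer game therefore rejects or reaches a door that is not heavy. In the latter case, the inner game ends outside $K$ with conditional probability at least $\rho^t$. □

## 6. Complexity of Choosing Tests

We now turn the game into an MDP. The first theorem uses no complexity assumption.

**Theorem 6.1.** *For every admissible $\mu$ and rational $\delta,\epsilon\in(0,1/3)$, there are a constant $C$ and a randomized algorithm with the following property. The input is a 3-CNF formula $\varphi$ on $n$ variables, a number $B$, and an integer $N\ge(n2^{n/B})^C$, where $n$ and $B$ are powers of two and $2\le B\le n$. In time polynomial in $N$, the algorithm outputs an instance of size $N$ and horizon at most $B^C$ such that:*

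*(a) If $\varphi$ is satisfiable, the instance is $B^C$-simple.*

*(b) If $\varphi$ is unsatisfiable, then with probability at least $63/64$ over the construction, every agent making at most $N^{1-\delta}$ tests has value at most $\epsilon$.*

*Proof.* **Parameters.** Let $t=\lceil c_0/\delta\rceil$, and let $L$ be the least power of two with $L^t\ge N^{1-\delta}$. For large $C$, the condition $N\ge M^C$ ensures that $L\ge M$. Build $G^t$. Fix a rational $g$ with $0<g\le\theta^*-\bar\theta$, and put
$$\kappa=(16B^4)^t,\qquad \rho=(16B^7)^{-t},\qquad\gamma=g\rho/4.$$
Choose integers $R$, $W$ and a power of two $\Lambda$, each within a constant factor of its lower bound, such that
$$R\ge\gamma^{-2}\ln(4/\epsilon),\qquad W\ge\gamma^{-a}\ln(4R^2\kappa/\epsilon),\qquad\Lambda\ge4R^2/\epsilon.$$
The numbers $\kappa$, $1/\gamma$, $R$, $W$ and $\Lambda$ are all at most $B^{O(1)}$, independently of $N$.

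**Construction.** The MDP plays $R$ rounds of $G^t$ and counts heads. For each $0\le j\le r<R$, it contains a separate copy of $G^t$ with start state $(r,j)$. Choice states have deterministic actions, and each chance state has a single known action.

Each door of copy $(r,j)$ becomes a *lock*, which is a state with $W$ actions, each a separate coin. Heads leads to $(r+1,j+1)$ and tails to $(r+1,j)$. The reject state of the copy leads to $(r+1,j)$. The state $(R,j)$ leads to the goal if $j\ge(\theta^*-3\gamma)R$, and to fail otherwise.

The start state draws uniformly from a list of length $\Lambda$. The list contains the start of each copy once, and all its remaining entries are $(0,0)$. Thus play begins at $(0,0)$ with probability at least $1-\epsilon/4$, and at any given copy with probability at least $1/\Lambda$.

The horizon is $O(Rt\log B)\le B^{O(1)}$. We have $L\le2N^{(1-\delta)/t}$ and $c_0/t\le\delta$. By (1), the size is at most
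$$B^{O(1)}L^{c_0}D^t\le M^{O(1)}L^{t+c_0}\le M^{O(1)}N^{1-\delta^2}. \tag{4}$$
The constants in these bounds do not depend on $C$. For large $C$ the size is at most $N$, and we add unreachable deterministic transitions to make it exactly $N$.

**Proof of (b).** Suppose that the tables are good, which by Lemma 5.1 has probability at least $63/64$. By Lemmas 5.3 and 5.4, $G^t$ is $(L^t,\rho)$-hard. Fix the agent's seed and test results. By Lemma 3.1, it is enough to bound the utility of every policy in the corrected model.

In each copy, at most $N^{1-\delta}\le L^t$ locks contain a tested coin. Whatever happened in earlier rounds, a round therefore ends at reject or at a wholly untested lock with probability at least $\rho$. In that case heads has probability at most $\bar\theta$. In every other case it has probability at most $\theta^*$. So the conditional probability of heads in each round is at most
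$$(1-\rho)\theta^*+\rho\bar\theta\le\theta^*-4\gamma.$$
Starting from $(0,0)$, the number of heads is stochastically dominated by a binomial variable with parameters $R$ and $\theta^*-4\gamma$. By Hoeffding's inequality, it reaches the threshold with probability at most $e^{-2R\gamma^2}\le\epsilon/4$. The other starting copies contribute at most $\epsilon/4$.

**Proof of (a).** By Lemmas 4.1 and 5.4, $G^t$ is $\kappa$-easy. Fix an easy strategy, and call a lock *relevant* if the strategy can reach the corresponding door. There are at most $R^2\kappa$ relevant locks. They contain at most $m=R^2\kappa W$ coins, and these coins form the fixed test set.

Except with probability $R^2\kappa\,e^{-W\gamma^a}\le\epsilon/4$, every relevant lock contains a coin with $\theta_e\ge\theta^*-\gamma$. Consider any policy that follows the easy strategy and, in each relevant lock, takes a coin with $\theta_e\ge\theta^*-2\gamma$. It obtains heads with conditional probability at least $\theta^*-2\gamma$ in every round. Starting from $(0,0)$, it misses the threshold with probability at most $e^{-2R\gamma^2}\le\epsilon/4$. Its utility is therefore at least $1-\epsilon/2$.

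An agent that has made the $m$ tests can output such a policy whenever one exists, which gives value at least $1-3\epsilon/4$. By Lemma 3.1, solving the corrected model does at least as well.

To learn from episodes, follow the easy strategy and choose uniformly at each lock. Whatever the parameters are, each relevant coin is tried in an episode with probability at least $p=1/(\Lambda\kappa W)$. Put $u=\lceil2\gamma^{-2}\ln(12m/\epsilon)\rceil$ and run $\lceil2u/p\rceil$ episodes.

By the Chernoff bound, a given relevant coin is tried fewer than $u$ times with probability at most $e^{-u/4}\le e^{-u\gamma^2/2}$. Regard its successive outcomes as drawn in advance. The average of the first $u$ differs from $\theta_e$ by more than $\gamma/2$ with probability at most $2e^{-u\gamma^2/2}$. Over all relevant coins, these failures have total probability at most $\epsilon/4$. If none occurs, the empirically best coin in each relevant lock is within $\gamma$ of the best one. The resulting value is at least $1-\epsilon$.

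Both $m$ and $\lceil2u/p\rceil$ are at most $B^{O(1)}$, so a large enough $C$ proves (a). □

We can now state the main result. For $k$ a constant or a function of $N$, say that an agent *succeeds at level $k$* if, on every sufficiently large $k$-simple instance, it makes at most $N^{1-\delta}$ tests and has value at least $2\epsilon$.

**Theorem 6.2.** *Fix an admissible prior and rational $\delta,\epsilon\in(0,1/3)$.*

*(a) Unless NP $\subseteq$ BPP, no polynomial-time agent succeeds at level $N^\delta$.*

*(b) Under rETH, there is a $b>0$ such that, for every sufficiently large constant $k$, no agent running in time $O(N^{k^b})$ succeeds at level $k$.*

*Proof.* We use a successful agent to decide satisfiability. Add dummy variables so that $n$ is a power of two, which at most doubles $n$. Build the instance of Theorem 6.1, with $B$ and $N$ as specified below.

Draw the parameters from $\mu$ and simulate the agent. If it exceeds its time or test limit, stop it and output an arbitrary policy. Then run one episode of the output policy. If the time limit is $\tau$, it suffices to draw $\tau+N$ digits of each parameter. By admissibility, the simulation takes time polynomial in $\tau+N$ and has error $o(1)$.

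Repeat this $O(\epsilon^{-2})$ times with fresh parameters, and accept if the goal is reached in at least a fraction $3\epsilon/2$ of the runs. Suppose that $B^C$ is at most the level at which the agent succeeds. Then its value is at least $2\epsilon$ for satisfiable formulas. For unsatisfiable formulas, its value is at most $\epsilon$, except with probability $1/64$. The procedure thus decides satisfiability with bounded error for all large $n$.

For (a), take $B=n$ and $N=(2n)^{\lceil C/\delta\rceil}$. Then $B^C\le N^\delta$, and the procedure runs in time polynomial in $n$.

For (b), put $b=1/(2C)$. Let $B$ be the largest power of two with $B^C\le k$, and take $N=\lceil(n2^{n/B})^C\rceil$. Since $k^b\le\sqrt{2B}$, the procedure runs in time
$$N^{O(\sqrt B)}=2^{O(n/\sqrt B)}\,n^{O(\sqrt B)},$$
where the constants in the exponents do not depend on $k$. For large $k$, this contradicts rETH. □

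Neither restriction on the agent can be dropped. On a $k$-simple instance, testing all pairs gives value at least $1-\epsilon$ with at most $N$ tests. Alternatively, an agent can enumerate the sets of at most $k$ pairs and estimate the value of each from $O(k\log N)$ simulated draws of the prior. This gives value at least $1-2\epsilon$ with $k$ real tests, in time $N^{k+O(1)}$.

The same gap separates efficient online learning from Bayes-optimal learning.

**Corollary 6.3.** *Take the assumption, the time bound and the level $k$ from either part of Theorem 6.2, and let $J=\lfloor N^{1-\delta}/k\rfloor$. No learner with that time bound reaches the goal in an expected fraction at least $2\epsilon$ of its first $J$ episodes on every sufficiently large $k$-simple instance. On every such instance, a Bayes-optimal learner attains a fraction at least $1-\epsilon-o(1)$.*

*Proof.* In an instance satisfying Theorem 6.1(b), the episodes preceding any given one can be simulated with at most $Jk\le N^{1-\delta}$ tests. The learner's behavior in the given episode is a history-dependent policy, so it reaches the goal with probability at most $\epsilon$. The proof of Theorem 6.2 now applies, using the observed fraction of successful episodes.

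On a $k$-simple instance, exploring for at most $k$ episodes and then following the learned policy attains a fraction at least $(1-\epsilon)(1-k/J)$. Finally, $k/J\to0$ because $\delta<1/3$. □

## 7. Uniformly Perturbed Models

The instances above have states with many actions, and some of their random transitions are known exactly. Neither feature is essential.

Fix a rational $\eta\in(0,1/4]$, and let $\mu$ be uniform on $[\frac12-\eta,\frac12+\eta]$. Call an instance *uniformly perturbed* if each state has at most two actions and each action is either deterministic or a coin. The expert's model then contains only the probabilities $0$, $1/2$ and $1$, and every entry is correct to within $\eta$.

**Theorem 7.1.** *For this prior, both parts of Theorem 6.2 remain true when $k$-simple instances are replaced by uniformly perturbed instances of horizon at most $k\log_2^2N$ in which some fixed set of at most $k$ tests has value at least $1-\epsilon$.*

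*Proof.* Carry out the construction of Theorem 6.1 with $\epsilon'=\epsilon/3$, stopping before the final padding. Replace each choice among several actions by a balanced binary tree of deterministic choices. Replace each uniform draw by a binary tree of known fair flips, treating a flip with equal successors as deterministic. This preserves the attainable values and multiplies the size by a constant. The horizon is now at most some $H'\le B^{O(1)}\log N$. By (4), there are at most $N$ fair flips when $C$ is large.

Next we remove the known flips. Put $\xi=\epsilon'/H'$, and choose an integer $d=O(\log(B\log N))$ with
$$(4/3)^d\ge\xi^{-2}\ln(2N/\epsilon').$$
Replace each flip by a complete binary tree of coins of depth $d$. At each leaf, place one more coin, leading to the two successors of the original flip.

Condition on the parameters at the internal nodes of one such tree. Its leaves are reached with probabilities $q_i\le(3/4)^d$ that sum to one, so $\sum_iq_i^2\le(3/4)^d$. The first successor is reached with probability $\sum_iq_i\theta_i$, where the leaf parameters $\theta_i$ are independent with mean $1/2$. Hoeffding's inequality gives
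$$\Pr\Big(\Big|\sum_iq_i\theta_i-\tfrac12\Big|>\xi\Big)\le2\exp\big(-2\xi^2(4/3)^d\big)\le\epsilon'/N.$$
Thus, except with probability $\epsilon'$, all the replacements are within $\xi$ of fair.

By Lemma 3.1, we may assume that agents output stationary deterministic policies. The new states have one action each, so such policies correspond one to one before and after the flips are replaced. When all replacements are within $\xi$ of fair, a coupling shows that corresponding policies have utilities within $H'\xi=\epsilon'$ of each other, whatever the parameters of the locks.

In the satisfiable case, the original tests therefore have value at least $1-3\epsilon'=1-\epsilon$. In the unsatisfiable case, any agent for the new instance can be simulated on the old one with no additional tests, by drawing the new parameters privately. If the tables are good, its value is at most $3\epsilon'=\epsilon$.

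The new horizon is at most $H'(d+1)\le B^{O(1)}\log_2^2N$. By (4), the new size is at most $(M\log N)^{O(1)}N^{1-\delta^2}$, which is at most $N$ for large $C$. Pad the instance to size $N$ and repeat the proof of Theorem 6.2. □

## 8. Conclusions

We have shown that a prior model can single out a few decisive tests and still conceal them from efficient agents. Under standard complexity assumptions, no polynomial-time rule based on sensitivity, information gain or posterior sampling can guarantee a polynomial saving over testing every pair, even when very few tests would suffice. This holds for independent errors of arbitrarily small fixed size.

These are worst-case statements. They do not conflict with the experiments of Epshteyn et al. or with their theorems on computing sensitivities. They show that a guarantee for test selection needs assumptions beyond acyclicity, independence and small errors.

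In Theorem 6.2(b), the horizon is a constant that grows with the exponent of the agent's running time. We have not shown that one fixed horizon gives the $N^{1-\delta}$ bound against all polynomial-time agents, and we leave that question open.
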